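# Global Convergence of the BFGS Algorithm with a Backtracking Linesearch for Convex Functions with a Lipschitz Hessian and a Bounded Level Set

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that the curvature condition can be removed from the convergence theorems of Powell and of Liu, Han and Xu for the BFGS algorithm when the Hessian is Lipschitz continuous. If such a function is convex and has a bounded level set, then with Armijo backtracking the function values tend to the minimum. Uniform convexity is not needed, and the BFGS formula is changed only where it is undefined. For convex $C^2$ functions with a bounded level set, and steps that satisfy the usual backtracking safeguard, we obtain the rate $O(k^{-1/3})$ under an upper bound on the final slope, and we extend the range of the generalized Wolfe exponent from $p<1$ to $p\le2$.

**Keywords** BFGS method, backtracking, generalized Wolfe linesearch, global convergence, superlinear convergence.

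**Classification** MSC(2020) 90C53, 90C25

## 1. Introduction

Consider the minimization of a function $f:\mathbb R^n\to\mathbb R$ with gradient $g$ and Hessian $G$. From a point $x_0$ and a symmetric positive definite matrix $B_0$, the BFGS algorithm computes $x_{k+1}=x_k+\lambda_kd_k$ with $\lambda_k>0$, where $d_k=-H_kg_k$, $g_k=g(x_k)$, $H_k=B_k^{-1}$ and

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k},\qquad s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k. \tag{1}$$

For the convex functions studied here, $y_k^Ts_k>0$ unless $y_k=0$. In that case (1) is undefined, and we use it with $B_ks_k/2$ in place of $y_k$, as in Powell's damping [10]. This merely doubles the search direction, and it never happens if $f$ is strictly convex. Skipping the update instead is covered by Remark 3.

Powell [1] proved that the algorithm converges on convex $C^2$ functions with a bounded level set under the Wolfe linesearch. Liu, Han and Xu [2] obtained $\liminf\|g_k\|=0$ under the generalized Wolfe conditions

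$$f(x_{k+1})\le f(x_k)+\varepsilon_1\lambda_kg_k^Td_k, \tag{2}$$

$$g_{k+1}^Td_k\ge\max\{\varepsilon_2,\,1-\|s_k\|^p\}\,g_k^Td_k, \tag{3}$$

where $\varepsilon_1\in(0,1)$, $\varepsilon_2\in(0,\frac12)$ and $p<1$. Both proofs rest on the lower bound for $y_k^Ts_k$ that the curvature condition provides. Later work keeps the Wolfe condition. This includes the extension to the Broyden class [3], the $O(1/k)$ rate of Ding, Jin, Yang and Zhou [4], and the nonsmooth theory of Xie [5].

Backtracking tests only (2) and gives no such lower bound. The convergence theorems known to us for it either assume uniform convexity, as in Byrd and Nocedal [6] and Rodomanov [7], or interfere with the update when the curvature is small, as in Li and Fukushima [8].

We replace (3) by the property that backtracking does provide.

**Backtracking safeguard:** for constants $\bar\lambda>0$ and $\tau>1$, every step satisfies

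$$\lambda_k\ge\bar\lambda\qquad\text{or}\qquad f(x_k+\tau s_k)\ge f(x_k)+\varepsilon_1\tau g_k^Ts_k. \tag{4}$$

For convex $f$, the steplengths that satisfy (2) form an interval starting at $0$. Hence (4) holds for backtracking from the unit step with contraction factors at least $1/\tau$. It also holds, with $\tau=2$, for the usual doubling and bisection search for (2), (3). Some safeguard is necessary as soon as $p\ge1$ (Remark 2).

Let $f$ be convex with a bounded level set. Theorem 1 shows that (2) and (4) alone give convergence if $G$ is Lipschitz continuous. Thus, under (4), one may take any $p$ in (3) or omit (3) altogether. When $f$ is only $C^2$, Theorem 2 gives convergence if (2) and (4) are supplemented either by an upper bound on $g_{k+1}^Td_k$ or by (3) with $p\le2$. We make no claim for plain backtracking on general $C^2$ functions. Our rates are slower than the Wolfe rate in [4], and we do not know whether they are sharp.

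The proof of Theorem 1 keeps Powell's trace estimate but uses no determinant. It bounds the total variation of the normalized search directions, and then shows that many small backtracked steps would force a larger variation. The normalized directions and the reduced matrices $R_k$ below go back to the study of exact linesearches by Pu and Yu [9].

## 2. Some Lemmas

Throughout we make the following assumption, which is that of [2].

**(H)** (i) The set $L_0=\{x:f(x)\le f(x_0)\}$ is bounded.

(ii) $L_0$ is convex and $f$ is convex on it.

(iii) $f\in C^2$, and $\|G(x)\|\le M$ on $L_0$.

All steps are assumed to satisfy (2) and (4). We also assume $g_k\ne0$ for all $k$, since otherwise a minimizer has been found. Let $D$ be the diameter of $L_0$, and put $f^*=\min f$, $f_k=f(x_k)$ and $\delta_k=f_k-f^*>0$. Define

$$h_k=g_k^TH_kg_k,\qquad a_k=-g_k^Ts_k=\lambda_kh_k,\qquad \mu_k=\frac{y_k^Ts_k}{a_k},$$

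$$v_k=\frac{H_kg_k}{h_k}=-\frac{s_k}{a_k},\qquad e_k=\|v_{k+1}-v_k\|,\qquad w_k=\frac{\|s_k\|^2}{a_k}=a_k\|v_k\|^2.$$

Then

$$g_k^Tv_k=1,\qquad g_{k+1}^Tv_k=1-\mu_k,\qquad \varepsilon_1a_k\le\delta_k-\delta_{k+1}. \tag{5}$$

In particular $\sum a_k<\infty$. The letters $c,C$ denote positive constants that may change from line to line. They do not depend on iteration indices or on the parameter $\epsilon$ used in Lemma 5.

**Lemma 1** (Powell [1]) *For $x,z\in L_0$,*

$$\|g(z)-g(x)\|^2\le M\,(g(z)-g(x))^T(z-x).$$

*In particular, $\|y_k\|^2\le M\mu_ka_k$.*

**Proof** We have $g(z)-g(x)=\bar G(z-x)$, where $\bar G$ is the mean of $G$ over the segment. Since $0\preceq\bar G\preceq MI$, we have $\bar G^2\preceq M\bar G$. ∎

**Lemma 2** *The matrices $R_k=H_k-h_kv_kv_k^T$ are positive semidefinite, and*

$$R_{k+1}=R_k+\mu_ka_kv_kv_k^T-h_{k+1}(v_{k+1}-v_k)(v_{k+1}-v_k)^T. \tag{6}$$

*Moreover,*

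$$g_k^T(v_{k+1}-v_k)\le\frac{a_k}{h_{k+1}},\qquad \mu_k\le\frac{2a_k}{h_{k+1}}+Ma_ke_k^2. \tag{7}$$

**Proof** Semidefiniteness is the Cauchy–Schwarz inequality for $H_k$. Drop the index $k$ and write $+$ for $k+1$.

If $y=0$, then $B_+=B-gg^T/(2h)$, so $H_+=H+hvv^T$. Thus $h_+=2h$, $v_+=v$, $R_+=R$ and $\mu=0$, and all the assertions hold.

Let $y\ne0$. The inverse form of (1) is

$$H_+=VHV^T+\frac a\mu vv^T,\qquad V=I+\frac{vy^T}{\mu}.$$

Put $u=Ry/\mu$ and $\omega=y^TRy/\mu^2$. Since $Vv=0$,

$$H_+=R+uv^T+vu^T+\Big(\omega+\frac a\mu\Big)vv^T.$$

From $Rg=0$ we get $g^Tu=0$, $Rg_+=\mu u$ and $g_+^Tu=\mu\omega$. With (5), these give

$$H_+g_+=u+\Big(\omega+\frac{a(1-\mu)}\mu\Big)v,\qquad h_+=\omega+\frac{a(1-\mu)^2}{\mu}.$$

Hence

$$h_+(v_+-v)=u+a(1-\mu)v. \tag{8}$$

Substitute $v_+=v+(v_+-v)$ in $R_+=H_+-h_+v_+v_+^T$, and use (8) in the two cross terms. The terms $uv^T+vu^T$ cancel, and the coefficient of $vv^T$ becomes

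$$\omega+\frac a\mu-h_+-2a(1-\mu)=\mu a.$$

This proves (6).

By (8), $g^T(v_+-v)=a(1-\mu)/h_+\le a/h_+$. Finally, (5) and Lemma 1 give

$$\mu=(g+y)^T(v_+-v)\le\frac a{h_+}+\sqrt{M\mu a}\;e\le\frac a{h_+}+\frac\mu2+\frac{Mae^2}2,$$

which completes the proof of (7). ∎

For $K\ge1$ put

$$U_K=\sum_{k=0}^K\frac1{h_k},\qquad T_K=\|v_0\|+\sum_{k=0}^{K-1}e_k.$$

Note that $\|v_k\|\le T_K$ for $k\le K$.

**Lemma 3** *For $K\ge1$ we have $\operatorname{Tr}B_K\le CK$ and*

$$U_K\le\frac{CK}{\delta_K^2},\qquad \sum_{k<K}w_k\le DT_K,\qquad T_K^2\le U_K\Big(\operatorname{Tr}H_0+\sum_{k<K}\mu_kw_k\Big). \tag{9}$$

**Proof** Whether or not $y_k=0$, the update and Lemma 1 give

$$0<\operatorname{Tr}B_{k+1}\le\operatorname{Tr}B_k-\frac{\|g_k\|^2}{2h_k}+M.$$

Convexity gives $\|g_k\|\ge\delta_k/D\ge\delta_K/D$ for $k\le K$. Summation yields the bounds for $\operatorname{Tr}B_K$ and $U_K$.

Next, $w_k=-v_k^T(x_{k+1}-x_k)$. Summation by parts gives

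$$\sum_{k<K}w_k=v_0^T(x_0-x_K)+\sum_{k=1}^{K-1}(v_k-v_{k-1})^T(x_k-x_K)\le DT_K.$$

Lastly, take traces in (6), sum, and use $\operatorname{Tr}R_K\ge0$ to obtain

$$h_0\|v_0\|^2+\sum_{k<K}h_{k+1}e_k^2\le\operatorname{Tr}H_0+\sum_{k<K}\mu_kw_k.$$

By the Cauchy–Schwarz inequality, $T_K^2$ is at most $U_K$ times the left side. ∎

Call the index $k$ *short* if the second alternative in (4) holds. After a short step, a supporting hyperplane of $f$ prevents the iterates from descending much further in the same way. The next lemma makes this quantitative. Put

$$\kappa=\frac{\tau}{\varepsilon_1}>1,\qquad \eta=\frac{1-\varepsilon_1}{4\kappa}.$$

**Lemma 4** *Let $k$ be short and let $P=\kappa a_k$. Then $\sqrt{MP}\,\|v_k\|\ge\eta$. If $a_k+\dots+a_j\ge P$ for some $j$, then the least such $j$ satisfies*

$$X:=\sum_{l=k}^{j-1}\Big(\frac P{h_{l+1}}+\sqrt{MP}\,e_l\Big)\ge\eta. \tag{10}$$

**Proof** Let $\varphi(t)=f(x_k+ts_k)$. By (2) and shortness, there is $t_1\in[1,\tau]$ with $\varphi(t_1)=f_k-\varepsilon_1t_1a_k$. The corresponding segment lies in $L_0$, so $\varphi$ is convex on $[0,t_1]$ and $\varphi'(t_1)\ge-\varepsilon_1a_k$.

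If $\varphi'(t_1)\le0$, put $t=t_1$. Otherwise let $t\in(0,t_1)$ be a zero of $\varphi'$. Set

$$\hat x=x_k+ts_k,\qquad \hat g=g(\hat x),\qquad \ell(x)=f(\hat x)+\hat g^T(x-\hat x).$$

Then $\ell\le f$ on $L_0$, and

$$0\le\hat g^Tv_k\le\varepsilon_1,\qquad \|\hat g-g_k\|^2\le MP,\qquad \ell(x_k-Pv_k)\ge f_k-\varepsilon_1P. \tag{11}$$

The first relation holds because $\hat g^Tv_k=-\varphi'(t)/a_k$. For the second, Lemma 1 gives the bound $Mt(\varphi'(t)+a_k)\le M\tau a_k$. The left side of the third is $\varphi(t)+(\kappa-t)\varphi'(t)$. If $t=t_1$, this is at least $f_k-\varepsilon_1\kappa a_k$. Otherwise it equals $\varphi(t)\ge f_k-\tau a_k=f_k-\varepsilon_1P$.

By (11),

$$\sqrt{MP}\,\|v_k\|\ge(g_k-\hat g)^Tv_k\ge1-\varepsilon_1\ge\eta,$$

which is the first assertion.

Now suppose that $X<\eta$. We have $j>k$ and $a_k+\dots+a_{j-1}<P$. Since $X<1/2$, the second inequality in (7) gives

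$$\sum_{l=k}^{j-1}\mu_l\le2X<1.$$

By Lemma 1 and the Cauchy–Schwarz inequality, $\sum_{l=k}^{j-1}\|y_l\|\le\sqrt{MP}$. Hence $\|\hat g-g_l\|\le2\sqrt{MP}$ for $k\le l<j$. The first inequality in (7) now gives, for $k\le i\le j$,

$$\hat g^T(v_i-v_k)=\sum_{l=k}^{i-1}\big[g_l+(\hat g-g_l)\big]^T(v_{l+1}-v_l)\le2X. \tag{12}$$

Put $a_i'=a_i$ for $k\le i<j$, and choose $a_j'\in(0,a_j]$ so that $\sum_{i=k}^ja_i'=P$. The point $z=x_k-\sum_{i=k}^ja_i'v_i$ lies on the segment $[x_j,x_{j+1}]$. By (11) and (12),

$$f(z)\ge\ell(z)=\ell(x_k-Pv_k)-\sum_{i=k}^ja_i'\,\hat g^T(v_i-v_k)\ge f_k-\varepsilon_1P-2XP.$$

On the other hand, convexity gives $f_{k+1}\le f_k+g_{k+1}^Ts_k=f_k-(1-\mu_k)a_k$. Apply (2) to the remaining steps, together with convexity on the last, partial step. We get

$$f(z)\le f_k-(1-\mu_k)a_k-\varepsilon_1(P-a_k).$$

Comparing the two bounds and dividing by $a_k$ gives

$$1-\varepsilon_1\le\mu_k+2\kappa X\le4\kappa X<1-\varepsilon_1,$$

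a contradiction. ∎

**Lemma 5** *For all $N\ge1$,*

$$\delta_N-\delta_{2N}\ge c\min\Big\{\frac{N^2}{U_{2N}},\ \frac{N^3}{T_{2N}^2}\Big\}. \tag{13}$$

**Proof** Write $U=U_{2N}$ and $T=T_{2N}$. We first show that, for every $\epsilon>0$,

$$\#\{k<2N:\ a_k\le\epsilon\}\le C(\epsilon U+\sqrt\epsilon\,T). \tag{14}$$

Let $q$ be the number of short indices $k<2N$ with $\epsilon/2<a_k\le\epsilon$. List them in increasing order and form $\lfloor q/m\rfloor$ consecutive groups of $m=\lceil2\kappa\rceil$ indices.

The sum of the $a_k$ over a group exceeds $\kappa\epsilon$. So when Lemma 4 is applied to the first index of a group, the index $j$ exists and does not exceed the last index of that group. The ranges of summation in (10) for different groups are therefore disjoint, and

$$\lfloor q/m\rfloor\,\eta\le\kappa\epsilon U+\sqrt{M\kappa\epsilon}\;T.$$

If $q\ge1$, the first assertion of Lemma 4 also gives $\eta\le\sqrt{M\kappa\epsilon}\,T$. Since $q\le m(\lfloor q/m\rfloor+1)$, we obtain $q\le C(\epsilon U+\sqrt\epsilon\,T)$ in all cases. Adding these bounds for $\epsilon,\epsilon/2,\epsilon/4,\dots$ accounts for all short indices in (14).

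If $k$ is not short, then $a_k\ge\bar\lambda h_k$. Thus $a_k\le\epsilon$ implies $1/h_k\ge\bar\lambda/\epsilon$, and there are at most $\epsilon U/\bar\lambda$ such indices. This proves (14).

Let $A=a_N+\dots+a_{2N-1}$ and take $\epsilon=2A/N$. At least $N/2$ terms of this sum are at most $\epsilon$, so (14) gives $\epsilon\ge c\min\{N/U,\,N^2/T^2\}$. Since $\delta_N-\delta_{2N}\ge\varepsilon_1A$, (13) follows. ∎

**Lemma 6** *Suppose that, for some $\theta\in[0,\frac13]$,*

$$\mu_k\le C(1+w_k^\theta)\qquad\text{for all }k. \tag{15}$$

*Then $\delta_k\to0$ and $g_k\to0$. If $\theta<\frac13$, then $\delta_k=O(k^{-\nu})$ with $\nu=(1-3\theta)/(3+\theta)$.*

**Proof** By (15) and the second inequality in (9),

$$\sum_{k<K}\mu_kw_k\le C\big(T_K+T_K^{1+\theta}\big).$$

Since $T_K\ge\|v_0\|>0$, the third inequality in (9) gives $T_K^2\le CU_KT_K^{1+\theta}$. Put $b=2/(1-\theta)\in[2,3]$. Then

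$$T_K^2\le CU_K^b\le C(K/\delta_K^2)^b.$$

Substituting in (13) and using $\delta_{2N}\le\delta_0$, we obtain

$$\delta_N-\delta_{2N}\ge c\min\big\{N\delta_{2N}^2,\ N^{3-b}\delta_{2N}^{2b}\big\}\ge cN^{3-b}\delta_{2N}^{2b}. \tag{16}$$

The left side tends to zero and $b\le3$, so $\delta_k\to0$. Every cluster point of the bounded sequence $\{x_k\}$ is therefore a minimizer, and $g_k\to0$.

Let $\theta<\frac13$. Then $\nu=(3-b)/(2b-1)$, and (16) shows that $z_N=N^\nu\delta_N$ satisfies $z_{2N}^{2b}\le Cz_N$. As $2b>1$, the sequence $z_1,z_2,z_4,\dots$ is bounded. The rate follows because $\delta_k$ is decreasing. ∎

## 3. Global Convergence of the BFGS Algorithm Using the Backtracking Safeguard

**Theorem 1** *Assume that (H) holds and that $G$ is Lipschitz continuous on $L_0$. Let $B_0$ be any symmetric positive definite matrix, and let the BFGS algorithm of Section 1 use steplengths that satisfy (2) and (4). Then*

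$$f(x_k)\to f^*\qquad\text{and}\qquad g_k\to0.$$

*If moreover $f\in C^r$ for an integer $r\ge4$, then*

$$f(x_k)-f^*=O\big(k^{-(r-3)/(3r+1)}\big).$$

**Proof** For the first assertion put $r=3$. In both cases the derivatives of $f$ of order $r-1$ are Lipschitz continuous on $L_0$.

Let $\psi(t)=f(x_k+ts_k)-f_k$. By convexity and (2), $-a_k\le\psi\le0$ on $[0,1]$. Let $\pi$ be the Taylor polynomial of $\psi$ at $1$ of degree $r-1$. For $0<t\le1$,

$$|\pi|\le a_k+C\|s_k\|^rt^r\qquad\text{on }[1-t,1].$$

Markov's inequality states that a polynomial of degree at most $d$ satisfies $\max|\pi'|\le2d^2t^{-1}\max|\pi|$ on an interval of length $t$. Taking $t=\min\{1,\,a_k^{1/r}/\|s_k\|\}$, we get $\psi'(1)=\pi'(1)\le Ca_k/t$. Since $\|s_k\|\le D$,

$$\mu_k=1+\frac{\psi'(1)}{a_k}\le C\Big(1+\Big(\frac{\|s_k\|^r}{a_k}\Big)^{1/r}\Big)\le C\big(1+w_k^{1/r}\big).$$

Both assertions follow from Lemma 6 with $\theta=1/r$. ∎

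The next theorem needs no smoothness beyond (H).

**Theorem 2** *Assume that (H) holds. Let $B_0$ be any symmetric positive definite matrix, and let the BFGS algorithm of Section 1 use steplengths that satisfy (2) and (4). Then $f(x_k)\to f^*$ and $g_k\to0$ in each of the following cases.*

*(a) There is a constant $\sigma$ such that $g_{k+1}^Td_k\le\sigma|g_k^Td_k|$ for all $k$. In this case $f(x_k)-f^*=O(k^{-1/3})$.*

*(b) Condition (3) holds for all $k$ with a fixed $p\le2$.*

**Proof** In case (a) we have $\mu_k\le1+\sigma$, and Lemma 6 applies with $\theta=0$.

In case (b) we adapt the determinant argument of [1, 2]. By (3) and $\|s_k\|\le D$,

$$\mu_k\ge\min\{1-\varepsilon_2,\|s_k\|^p\}\ge c\|s_k\|^2>0. \tag{17}$$

Suppose that $\delta_k$ does not tend to zero. By Lemma 3, $U_K\le CK$ and $\det B_K\le(CK)^n$. The standard determinant formula for (1) reads

$$\det B_{k+1}=\det B_k\,\frac{y_k^Ts_k}{s_k^TB_ks_k}=\det B_k\,\frac{\mu_kh_k}{a_k}.$$

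The inequality of the arithmetic and geometric means therefore gives

$$\sum_{k<K}\ln\frac{\mu_k}{a_k}=\ln\frac{\det B_K}{\det B_0}+\sum_{k<K}\ln\frac1{h_k}\le CK. \tag{18}$$

Let $J$ be the set of indices $k<K$ that are not short. For $k\in J$ we have $a_k\ge\bar\lambda h_k$, so

$$|J|^2\le\sum_{k\in J}a_k\sum_{k\in J}\frac1{a_k}\le CK.$$

For these indices, (17) and $a_k\le C\|s_k\|$ also give $\mu_k/a_k\ge ca_k\ge c/K$. Hence, for $K\ge2$, their contribution to the left side of (18) is at least $-C\sqrt K\ln K$.

We claim that $\mu_k/a_k\to\infty$ along the short indices. Otherwise there are infinitely many short indices with $\mu_k\le Ca_k$. Along them $\mu_k\to0$, and $\|s_k\|^2\le Ca_k\to0$ by (17). Let $\varphi(t)=f(x_k+ts_k)$. Since $G$ is uniformly continuous on bounded sets, the oscillation of $\varphi''$ on $[0,\tau]$ is $o(\|s_k\|^2)$, hence $o(a_k)$. The mean of $\varphi''$ on $[0,1]$ is $\mu_ka_k=o(a_k)$. Thus

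$$\varphi(\tau)=f_k-\tau a_k+o(a_k),$$

which contradicts shortness because $\varepsilon_1<1$. The claim is proved.

All but $O(\sqrt K)$ of the indices $k<K$ are short. So the left side of (18), divided by $K$, tends to infinity, which is impossible. Hence $\delta_k\to0$, and $g_k\to0$ follows as in Lemma 6. ∎

**Remark 1** Case (a) can be enforced by backtracking with function values only. Fix $\zeta>1$ and $\rho\in(0,1)$. Let $\lambda_k$ be the largest $\lambda\in\{1,\rho,\rho^2,\dots\}$ for which the steplength $\zeta\lambda$ passes the Armijo test. Then (2) holds by convexity, and (4) holds with $\bar\lambda=1$ and $\tau=\zeta/\rho$. Moreover,

$$g_{k+1}^Ts_k\le\frac{f(x_k+\zeta s_k)-f_{k+1}}{\zeta-1}\le\frac{a_k}{\zeta-1}.$$

**Remark 2** Without a safeguard, the range $p<1$ in [2] cannot be enlarged. Take $f(x)=x^2/2$ on $\mathbb R$, $x_0=\frac12$, $B_0=1$ and $s_k=-(1-\varepsilon_1)2^{-k-3}$. Then $\frac14\le x_k\le\frac12$ for all $k$, and (2) holds. Since $\mu_k=|s_k|/x_k\ge|s_k|$, condition (3) holds for every $p\ge1$. Yet $g_k\ge\frac14$ for all $k$.

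**Remark 3** Suppose that one sets $B_{k+1}=B_k$ when $y_k=0$. The conclusions $f(x_k)\to f^*$ and $g_k\to0$ in Theorems 1 and 2 remain valid, although we do not claim the rates. Case (b) of Theorem 2 is unaffected, because there $y_k\ne0$.

For the other cases, let $\tilde B_k$ be generated from the same pairs $(s_k,y_k)$ by the rule of Section 1. For positive definite matrices, adding a multiple of $gg^T$ to $B$ changes neither the direction of $B^{-1}g$ nor the matrix $B-gg^T/(g^TB^{-1}g)$. By induction, $B_k-\tilde B_k$ is a multiple of $g_kg_k^T$. So Lemmas 2–4, which do not use the first alternative in (4), apply to $\tilde B_k$.

If $\delta_k$ stays away from zero, an index that is not short has

$$a_k\ge\frac{\bar\lambda\|g_k\|^2}{\operatorname{Tr}B_k}\ge\frac c{k+1}.$$

Since $\sum a_k<\infty$, only $o(N)$ such indices lie in $[N,2N)$. The count of short indices then gives (13) for large $N$, and the proof of Lemma 6 yields a contradiction.

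## 4. Superlinear Convergence Analysis

In this section, *backtracking* means that $\lambda=1$ is tried first and that each steplength violating (2) is multiplied by a factor from a fixed interval $[\rho_1,\rho_2]\subset(0,1)$. We take $\varepsilon_1<\frac12$ and use the following known result.

**Lemma 7** (Byrd and Nocedal [6]) *Let $f\in C^2$. Suppose that the level set of the starting point is convex and that $m_1I\preceq G\preceq m_2I$ on it, with $m_1>0$. Suppose also that $\|G(x)-G(x^*)\|\le L\|x-x^*\|$ near the minimizer $x^*$. Then, for every symmetric positive definite starting matrix, the BFGS algorithm with backtracking converges Q-superlinearly to $x^*$.*

Theorem 1 allows uniform convexity on the level set to be replaced by positive definiteness at a single point.

**Theorem 3** *Assume that (H) holds, that $G$ is Lipschitz continuous on $L_0$, and that $G(x^*)$ is positive definite at a minimizer $x^*$. Then, for every symmetric positive definite $B_0$, the BFGS algorithm of Section 1 with backtracking and $\varepsilon_1<\frac12$ converges Q-superlinearly to $x^*$.*

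**Proof** Convexity and the positive definiteness of $G(x^*)$ make $x^*$ the only minimizer. By Theorem 1, the compact convex sets $\{x:f(x)\le f_k\}$ decrease to $\{x^*\}$. Hence, for some $k_1$, the Hessian is uniformly positive definite on $\{x:f(x)\le f_{k_1}\}$. For $k\ge k_1$ we then have $y_k\ne0$, so (1) is used without change. Now apply Lemma 7 with starting point $x_{k_1}$ and starting matrix $B_{k_1}$. ∎
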